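\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\SRAT}{\mathit{SRAT}}
\newcommand{\WRAT}{\mathit{WRAT}}
\newcommand{\NSD}{\mathit{NSD}}
\newcommand{\play}{\mathit{play}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\cPR}{\mathcal{PR}^c}
\newcommand{\strat}{\mathbf{s}}

\title{A Short Proof of the Characterization of Common Counterfactual Belief of Rationality in Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A translucent player may believe that changing her strategy would change what others play. Halpern and Pass showed that, in a finite normal-form game, the strategies compatible with common counterfactual belief of rationality are exactly those that survive iterated deletion of minimax dominated strategies. We give a short, self-contained proof of their theorem, including the requirement that players know their counterfactual beliefs. In our model a state records what each player planned and what she plays. A single identity, which does not involve payoffs, then gives all the introspection conditions and reduces rationality to a comparison of entries in the payoff table. The same construction yields one finite model that matches the deletion procedure round by round. The same states yield a direct proof of Halpern and Pass's characterization of rationalizability when deviations are unilateral.
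\end{abstract}

\section{Introduction}

Ann and Bob must each decide whether to go to a party. Staying home is worth $0$. Going is worth $1$ to Ann if Bob is absent and $-1$ if he is present. Going is worth $1$ to Bob if Ann is present and $-1$ if she is absent. Consider two ways in which they might reason.
\begin{itemize}
\item Ann stays home, believing that if she were to go, Bob would notice and go too.
\item Bob goes, believing that Ann is rational and is going.
\end{itemize}
Each of them imagines a world where both go, but these are different worlds. In the one that Ann imagines, she expects to meet Bob, so her going is irrational. In the one that Bob imagines, her going is rational, perhaps because she expects him to stay home. There is an easy way to tell the two apart: in the first Ann \emph{planned} to stay home, and in the second she planned to go. We show that, in every finite game, recording plans in this way suffices to build the models needed to characterize such reasoning.

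\citet{HP13} call players \emph{translucent} if, like Ann, they may think that a change of strategy would affect what others do. They study \emph{common counterfactual belief of rationality} (CCBR). Informally, CCBR says that each player is rational and believes that, whatever she were to play, the others would be rational and would hold beliefs of this same kind. Call a strategy \emph{minimax dominated} if its best payoff is below the worst payoff of some other strategy. For finite games and finite models, we prove the following.
\begin{itemize}
\item A profile is played at some state where CCBR holds if and only if it survives iterated deletion of minimax dominated strategies. This is so whether or not players must know their counterfactual beliefs. This is Halpern and Pass's main theorem (their Theorem 3.13); we prove the equivalence of all four of its conditions in Theorem~\ref{thm:main}.
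\item The correspondence holds at each finite level $k$, and one model serves for all $k$ (Proposition~\ref{pro:levels}). Halpern and Pass prove one direction of the level-$k$ correspondence and state the other in a footnote without proof.
\item If a change of strategy leaves the strategies and beliefs of the other players fixed, then CCBR characterizes rationalizability (their Theorem 3.4, our Theorem~\ref{thm:uni}).
\end{itemize}

Most of the work in the main theorem lies in building a model. Halpern and Pass use $n+1$ blocks of states, one for each player who might have deviated and one for no deviation. They define beliefs by cases according to the block, and leave the introspection conditions to inspection. Their induction has a separate argument for the first level, and then follows actual and counterfactual beliefs into different blocks. In our model, a player's beliefs are given by one formula in her own plan and play. Keeping to a plan and departing from it are instances of the same identity, equation~(\ref{eq:key}), so these case distinctions disappear. We also do not need their argument about chains of dominating strategies (their Remark 3.10). For unilateral deviations, we need neither their translation between two classes of structures (their Theorem 3.3) nor the classical characterization of rationalizability by \citet{BD87} and \citet{TW88}.

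Several ingredients come from earlier work. Halpern and Pass already justify a strategy by expecting the best from it and the worst from every alternative. The induction showing that CCBR rules out deleted strategies is also theirs, and we include it for completeness. Conjectures that depend on one's own action appear in \citet{Spohn03} and \citet{Salcedo13}. As Halpern and Pass report, Salcedo independently characterized the same deletion procedure in terms of such conjectures. Closest to our choice of states is the work of \citet{CH14}, who define translucent best responses using beliefs indexed by an intended strategy and a played strategy. We make these pairs the coordinates of a state, so that they determine the higher-order beliefs as well. Plans are also separated from behavior, in dynamic games, by \citet{BDV21}. Finally, our model is patterned on the standard one for rationalizability, in which each strategy carries a belief that justifies it; see, for example, \citet[Theorem 2.4]{HP09}.

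The main theorem is restated and applied by \citet{Fourny17}, but the only earlier proof of it that we know is that of Halpern and Pass. Our comparisons and theorem numbers refer to the full arXiv version of their paper.

\section{Counterfactual Structures}

The definitions in this section are those of \citet{HP13}. Fix a game $\Gamma$ with players $1,\ldots,n$, finite nonempty sets $\Sigma_i$ of pure strategies, and utilities $u_i$. Write $\Sigma=\prod_i\Sigma_i$ and $\Sigma_{-i}=\prod_{j\ne i}\Sigma_j$, and likewise for other families of sets. We use $x,y,z$ for strategies of a single player, and $\delta_\omega$ for the point mass at $\omega$.

A \emph{finite counterfactual structure}, or simply a \emph{structure}, is a tuple $M=(\Omega,\strat,f,\PR_1,\ldots,\PR_n)$. Here $\Omega$ is a finite set of states, $\strat(\omega)\in\Sigma$ is the profile played at $\omega$, and the distribution $\PR_i(\omega)$ on $\Omega$ is $i$'s belief at $\omega$. For $z\in\Sigma_i$, the state $f(\omega,i,z)$ is the one that would result if $i$ switched to $z$. The \emph{counterfactual belief} $\cPR_{i,z}(\omega)$ is the distribution of $f(\omega',i,z)$ when $\omega'$ is drawn from $\PR_i(\omega)$.

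The structure is \emph{appropriate} for $\Gamma$ if the following hold for all $\omega$, $i$, and $z\in\Sigma_i$.
\begin{enumerate}
\item[A1.] $\strat_i(f(\omega,i,z))=z$ and $f(\omega,i,\strat_i(\omega))=\omega$.
\item[A2.] Every $\omega'$ in the support of $\PR_i(\omega)$ has $\strat_i(\omega')=\strat_i(\omega)$ and $\PR_i(\omega')=\PR_i(\omega)$.
\end{enumerate}
It is \emph{strongly appropriate} if players also know their counterfactual beliefs:
\begin{enumerate}
\item[A3.] Every $\omega'$ in the support of $\cPR_{i,z}(\omega)$ has $\PR_i(\omega')=\cPR_{i,z}(\omega)$.
\end{enumerate}
By A1 and A2, we have $\cPR_{i,z}(\omega)=\PR_i(\omega)$ when $z=\strat_i(\omega)$.

\subsection{Rationality and Belief}

The payoff that $i$ expects at $\omega$ from playing $z$ is
$$U_i(\omega,z)=\sum_{\omega'\in\Omega}\cPR_{i,z}(\omega)(\omega')\,u_i(z,\strat_{-i}(\omega')).$$
In an appropriate structure, formulas are interpreted as follows, with the usual rules for $\mathit{true}$ and conjunction.
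\begin{itemize}
\item $(M,\omega)\models\play_i(x)$ iff $\strat_i(\omega)=x$, and $(M,\omega)\models\play(\vec\sigma)$ iff $\strat(\omega)=\vec\sigma$.
\item $(M,\omega)\models\RAT_i$ iff $\strat_i(\omega)$ maximizes $U_i(\omega,\cdot)$ over $\Sigma_i$.
\item $(M,\omega)\models B_i\varphi$ iff $\varphi$ holds throughout the support of $\PR_i(\omega)$.
\item $(M,\omega)\models B_i^*\varphi$ iff, for every $z\in\Sigma_i$, $\varphi$ holds throughout the support of $\cPR_{i,z}(\omega)$.
\end{itemize}

\subsection{Common Counterfactual Belief of Rationality}

The levels of strong and weak rationality are given by $\SRAT_i^0=\WRAT_i^0=\mathit{true}$ and
\begin{align*}
\SRAT_i^{k+1}&=\RAT_i\wedge B_i^*\bigl(\textstyle\bigwedge_{j\ne i}\SRAT_j^k\bigr),\\
\WRAT_i^{k+1}&=\RAT_i\wedge B_i\bigl(\textstyle\bigwedge_{j\ne i}\WRAT_j^k\bigr).
\end{align*}
CCBR holds at a state if $\SRAT_i^k$ holds there for all $i$ and $k$. Taking $z=\strat_i(\omega)$ shows that $B_i^*\varphi$ implies $B_i\varphi$. Hence, by induction on $k$, $\SRAT_i^k$ implies $\WRAT_i^k$.

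\section{Characterizing Common Counterfactual Belief of Rationality}

\subsection{Iterated Minimax Domination}

We first recall Halpern and Pass's two solution concepts.

\begin{definition}
Let $Y\subseteq\Sigma_{-i}$ be nonempty. A strategy $x\in\Sigma_i$ is \emph{minimax dominated with respect to $Y$} if some $z\in\Sigma_i$ has
$$\min_{\tau\in Y}u_i(z,\tau)>\max_{\tau\in Y}u_i(x,\tau).$$
Otherwise we say that $x$ is \emph{undominated on $Y$}. Let $\NSD_i^0=\Sigma_i$, let $\NSD_i^{k+1}$ be the set of members of $\NSD_i^k$ that are undominated on $\NSD_{-i}^k$, and let $\NSD_i^\infty=\bigcap_k\NSD_i^k$.
\end{definition}

\begin{definition}\label{def:mr}
A profile $\vec\sigma$ is \emph{minimax rationalizable} if there are sets $Z_i\subseteq\Sigma_i$ such that, for each $i$, $\sigma_i\in Z_i$ and every member of $Z_i$ is undominated on $Z_{-i}$.
\end{definition}

Enlarging $Y$ can only lower the minimum and raise the maximum. So a strategy that is undominated on $\NSD_{-i}^k$ also passes every earlier round, and
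\begin{equation}\label{eq:nsd}
\NSD_i^{k+1}=\{x\in\Sigma_i: x\text{ is undominated on }\NSD_{-i}^k\}.
\end{equation}
The right-hand side contains any best response to a member of $\NSD_{-i}^k$. Thus the sets never become empty, and the procedure is well defined.

A \emph{conjecture} for $i$ is a function $c:\Sigma_i\to\Sigma_{-i}$, read as ``if I play $z$, the others will play $c(z)$.'' It \emph{justifies} $x$ if $u_i(x,c(x))\ge u_i(z,c(z))$ for all $z\in\Sigma_i$.

\begin{lemma}\label{lem:justify}
If $x$ is undominated on $Y$, then some conjecture with values in $Y$ justifies $x$.
\end{lemma}

\begin{proof}
Let $c(x)$ maximize $u_i(x,\cdot)$ over $Y$, and for $z\ne x$ let $c(z)$ minimize $u_i(z,\cdot)$ over $Y$.
\end{proof}

\subsection{Plans and Plays}\label{sec:model}

Let $\Omega=\prod_i(\Sigma_i\times\Sigma_i)$. If the $i$th coordinate of $\omega$ is $\omega_i=(x,y)$, we say that $i$ planned $x$ and plays $y$, and we set $\strat_i(\omega)=y$. For $\vec\sigma\in\Sigma$, let $\omega^{\vec\sigma}$ be the state with coordinates $(\sigma_i,\sigma_i)$.

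Suppose that a conjecture $c_{i,x}$ is given for each player $i$ and each $x\in\Sigma_i$. Let $h_i(x,y)$ be the state in which $i$ planned $x$ and plays $y$, while the others both planned and play what $c_{i,x}$ predicts. That is,
$$h_i(x,y)_i=(x,y),\qquad h_i(x,y)_j=(\tau_j,\tau_j)\ \text{ for $j\ne i$, where }\tau=c_{i,x}(y).$$
At a state $\omega$ with $\omega_i=(x,y)$, set $f(\omega,i,y)=\omega$, as A1 demands, and
$$\PR_i(\omega)=\delta_{h_i(x,y)},\qquad f(\omega,i,z)=h_i(x,z)\ \text{ for }z\ne y.$$
Call the resulting structure $M_c$.

\begin{lemma}\label{lem:model}
For every choice of conjectures, $M_c$ is strongly appropriate. If $\omega_i=(x,y)$, then for all $z\in\Sigma_i$,
\begin{equation}\label{eq:key}
\cPR_{i,z}(\omega)=\delta_{h_i(x,z)}=\PR_i(h_i(x,z)).
\end{equation}
\end{lemma}

\begin{proof}
The $i$th coordinate of $h_i(x,y)$ is $(x,y)$, so $f(h_i(x,y),i,z)=h_i(x,z)$ for all $z$, including $z=y$. This gives the first equality. The second holds because the $i$th coordinate of $h_i(x,z)$ is $(x,z)$. Condition A3 is now (\ref{eq:key}). Since $i$ plays $z$ at $h_i(x,z)$, A1 holds, and A2 is the case $z=y$ of (\ref{eq:key}).
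\end{proof}

\subsection{Characterizing Iterated Minimax Domination}

\begin{theorem}[Halpern and Pass]\label{thm:main}
For a profile $\vec\sigma$ in a finite game $\Gamma$, these conditions are equivalent:
\begin{enumerate}
\item[(a)] $\vec\sigma\in\NSD^\infty$;
\item[(b)] $\vec\sigma$ is minimax rationalizable;
\item[(c)] some state of some finite strongly appropriate structure satisfies $\play(\vec\sigma)\wedge\bigwedge_i\SRAT_i^k$ for all $k\ge0$;
\item[(d)] for each $i$, some state of some finite appropriate structure satisfies $\play_i(\sigma_i)\wedge\SRAT_i^k$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We go around the cycle of implications.

\medskip\noindent\textbf{(a) $\Rightarrow$ (b):}
As $\Sigma$ is finite, $\NSD^K=\NSD^{K+1}$ for some $K$. Take $Z_i=\NSD_i^K$.

\medskip\noindent\textbf{(b) $\Rightarrow$ (c):}
Let the sets $Z_i$ be as in Definition~\ref{def:mr}. For $x\in Z_i$, use Lemma~\ref{lem:justify} to choose a conjecture $c_{i,x}$ that justifies $x$ and has values in $Z_{-i}$. Choose the remaining conjectures arbitrarily. We show by induction on $k$ that, in $M_c$,
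$$\SRAT_i^k\text{ holds at }\omega\text{ whenever }\omega_i=(x,x)\text{ with }x\in Z_i.$$
There is nothing to prove for $k=0$. Assume the claim for $k$ and all players, and take such an $\omega$. By (\ref{eq:key}), $U_i(\omega,z)=u_i(z,c_{i,x}(z))$. This is maximized at $z=x$, so $\RAT_i$ holds at $\omega$. At each state $h_i(x,z)$, every $j\ne i$ has a coordinate $(\tau_j,\tau_j)$ with $\tau_j\in Z_j$, so $\SRAT_j^k$ holds there. By (\ref{eq:key}) again, $B_i^*(\bigwedge_{j\ne i}\SRAT_j^k)$ holds at $\omega$. This completes the induction, and the state $\omega^{\vec\sigma}$ witnesses (c).

\medskip\noindent\textbf{(c) $\Rightarrow$ (d):}
Use the same structure and state for every $i$.

\medskip\noindent\textbf{(d) $\Rightarrow$ (a):}
It suffices to show that, in every appropriate structure,
\begin{equation}\label{eq:sound}
(M,\omega)\models\SRAT_i^k\quad\text{implies}\quad\strat_i(\omega)\in\NSD_i^k.
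\end{equation}
This is true for $k=0$. Assume it for $k$, suppose that $(M,\omega)\models\SRAT_i^{k+1}$, and put $x=\strat_i(\omega)$ and $Y=\NSD_{-i}^k$. By the induction hypothesis, each $\cPR_{i,z}(\omega)$ is concentrated on states where the others play a profile in $Y$. Together with $\RAT_i$, this gives, for all $z\in\Sigma_i$,
$$\max_{\tau\in Y}u_i(x,\tau)\ \ge\ U_i(\omega,x)\ \ge\ U_i(\omega,z)\ \ge\ \min_{\tau\in Y}u_i(z,\tau).$$
So $x\in\NSD_i^{k+1}$ by (\ref{eq:nsd}).
\end{proof}

This finishes the proof of the main theorem. If we instead justify each strategy in the last round that it survives, the same structure describes all the finite levels.

\begin{proposition}\label{pro:levels}
In every finite game, the conjectures can be chosen so that, for all $\vec\sigma$, $i$, and $k$, we have $(M_c,\omega^{\vec\sigma})\models\SRAT_i^k$ iff $\sigma_i\in\NSD_i^k$.
\end{proposition}

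\begin{proof}
For $x\in\NSD_i^1$, consider the sets $\NSD_{-i}^k$ for which $x\in\NSD_i^{k+1}$. They are finite and nested, so there is a smallest one, $Y$, and $x$ is undominated on $Y$. Let $c_{i,x}$ justify $x$ and have values in $Y$. Choose the remaining conjectures arbitrarily.

We claim that $\SRAT_i^k$ holds whenever $\omega_i=(x,x)$ with $x\in\NSD_i^k$. This is trivial for $k=0$. If $x\in\NSD_i^{k+1}$, then $c_{i,x}$ justifies $x$ and has values in $\NSD_{-i}^k$. By (\ref{eq:key}), the first fact gives $\RAT_i$. The second, with the induction hypothesis, gives $B_i^*(\bigwedge_{j\ne i}\SRAT_j^k)$. This proves the ``if'' direction, and (\ref{eq:sound}) is the converse.
\end{proof}

\section{Characterizing Rationalizability}

A structure \emph{respects unilateral deviations} if, for all $\omega$, $i$, and $z$, every player $j\ne i$ has the same strategy and the same belief at $f(\omega,i,z)$ as at $\omega$. Like Halpern and Pass, we use the version of rationalizability \citep{Pearce84} that allows correlated beliefs.

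\begin{definition}
Call a family of sets $Z_j\subseteq\Sigma_j$ \emph{self-supporting} if, for each $j$, each $x\in Z_j$ is a best response to some distribution $\mu_{j,x}$ on $Z_{-j}$. A profile $\vec\sigma$ is \emph{rationalizable} if, for each $i$, some self-supporting family has $\sigma_i\in Z_i$.
\end{definition}

A playerwise union of self-supporting families is self-supporting, so one family can be used for all $i$.

\begin{theorem}[Halpern and Pass]\label{thm:uni}
For a profile $\vec\sigma$ in a finite game $\Gamma$, these conditions are equivalent:
\begin{enumerate}
\item[(a)] $\vec\sigma$ is rationalizable;
\item[(b)] some state of some finite strongly appropriate structure that respects unilateral deviations satisfies $\play(\vec\sigma)\wedge\bigwedge_i\SRAT_i^k$ for all $k\ge0$;
\item[(c)] some state of some finite appropriate structure that respects unilateral deviations satisfies $\play(\vec\sigma)\wedge\bigwedge_i\WRAT_i^k$ for all $k\ge0$.
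\end{enumerate}
\end{theorem}

Halpern and Pass list two further conditions, which pair ``appropriate'' with $\SRAT$ and ``strongly appropriate'' with $\WRAT$. Each follows from (b) and implies (c), so these are covered too.

\begin{proof}
Again we prove a cycle.

\medskip\noindent\textbf{(a) $\Rightarrow$ (b):}
Take a self-supporting family with $\sigma_i\in Z_i$ for all $i$. For $x\notin Z_i$, let $\mu_{i,x}$ be any distribution on $\Sigma_{-i}$. Use $\Omega$ and $\strat$ from Section~\ref{sec:model}. Let $\nu_i(x,y)$ be the distribution of the state with $i$th coordinate $(x,y)$ and other coordinates $(\tau_j,\tau_j)$, where $\tau$ is drawn from $\mu_{i,x}$. If $\omega_i=(x,y)$, let $\PR_i(\omega)=\nu_i(x,y)$, and obtain $f(\omega,i,z)$ from $\omega$ by changing the $i$th coordinate to $(x,z)$.

Then A1 holds. Unilateral deviations are respected, because $j$'s strategy and belief depend only on $\omega_j$. Moreover, $\cPR_{i,z}(\omega)=\nu_i(x,z)$, and throughout the support of this distribution $i$ plays $z$ and has belief $\nu_i(x,z)$. This gives A3 and, for $z=y$, A2.

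Now suppose that $\omega_i=(x,x)$ with $x\in Z_i$. Then $U_i(\omega,z)$ is the expected payoff of $z$ against $\mu_{i,x}$, so $\RAT_i$ holds. Throughout the support of $\nu_i(x,z)$, every $j\ne i$ has a coordinate $(\tau_j,\tau_j)$ with $\tau_j\in Z_j$. By induction on $k$, $\SRAT_i^k$ therefore holds at all such $\omega$, and $\omega^{\vec\sigma}$ witnesses (b).

\medskip\noindent\textbf{(b) $\Rightarrow$ (c):}
This holds because $\SRAT_i^k$ implies $\WRAT_i^k$.

\medskip\noindent\textbf{(c) $\Rightarrow$ (a):}
In the given structure, let $E_i$ be the set of states that satisfy $\WRAT_i^k$ for all $k$, and let $Z_i=\strat_i(E_i)$. Then $\sigma_i\in Z_i$. Take $\omega\in E_i$, and let $\mu$ be the distribution of $\strat_{-i}$ under $\PR_i(\omega)$. The support of $\PR_i(\omega)$ lies in $\bigcap_{j\ne i}E_j$, so $\mu$ is concentrated on $Z_{-i}$. Since $f(\cdot,i,z)$ preserves $\strat_{-i}$, the quantity $U_i(\omega,z)$ is the expected payoff of $z$ against $\mu$. By $\RAT_i$, the strategy $\strat_i(\omega)$ is a best response to $\mu$. Hence the family $Z_1,\ldots,Z_n$ is self-supporting.
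\end{proof}

\section{Discussion}

The proof separates two tasks. Lemma~\ref{lem:justify} concerns payoffs and mentions no states. Lemma~\ref{lem:model} concerns states and mentions no payoffs. The second lemma works because a player's plan, and with it her conjecture, is unchanged when she switches strategies. What she would believe after a switch is therefore just what she now believes the switch would bring about. The price is a state space of size $|\Sigma|^2$, whereas Halpern and Pass use at most $(n+1)|\Sigma|$ states.

Because Lemma~\ref{lem:model} allows arbitrary conjectures, they can be adjusted without checking A1--A3 again. For example, suppose that the profile in Definition~\ref{def:mr} also satisfies
$$u_i(\vec\sigma)\ge\max_{z\in\Sigma_i}\min_{\tau\in Z_{-i}}u_i(z,\tau)\qquad\text{for all }i.$$
Then the conjecture $c_{i,\sigma_i}$ from the proof of Lemma~\ref{lem:justify} still justifies $\sigma_i$ if we reset $c_{i,\sigma_i}(\sigma_i)=\sigma_{-i}$. Now $h_i(\sigma_i,\sigma_i)=\omega^{\vec\sigma}$ for all $i$. So at $\omega^{\vec\sigma}$, CCBR holds and every player assigns probability $1$ to the true state. This supplies the model needed in Halpern and Pass's analogue of Nash equilibrium (the step from (c) to (d) in their Theorem 4.2). We have not addressed their question about structures in which counterfactual beliefs must be $\epsilon$-close to actual beliefs.

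\begin{thebibliography}{99}

\bibitem[Battigalli and De~Vito(2021)]{BDV21}
Battigalli, P. and N. De Vito (2021). Beliefs, plans, and perceived intentions in dynamic games. IGIER Working Paper 629, Bocconi University.

\bibitem[Brandenburger and Dekel(1987)]{BD87}
Brandenburger, A. and E. Dekel (1987). Rationalizability and correlated equilibria. \emph{Econometrica} 55, 1391--1402.

\bibitem[Capraro and Halpern(2014)]{CH14}
Capraro, V. and J. Y. Halpern (2014). Translucent players: explaining cooperative behavior in social dilemmas. arXiv:1410.3363.

\bibitem[Fourny(2017)]{Fourny17}
Fourny, G. (2017). Common counterfactual belief of rationality subsumes superrationality on symmetric games. arXiv:1707.01816.

\bibitem[Halpern and Pass(2009)]{HP09}
Halpern, J. Y. and R. Pass (2009). A logical characterization of iterated admissibility. arXiv:0906.4326.

\bibitem[Halpern and Pass(2013)]{HP13}
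Halpern, J. Y. and R. Pass (2013). Game theory with translucent players. arXiv:1308.3778. Short version in \emph{Proceedings of TARK 2013}, arXiv:1310.6438.

\bibitem[Pearce(1984)]{Pearce84}
Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica} 52, 1029--1050.

\bibitem[Salcedo(2013)]{Salcedo13}
Salcedo, B. (2013). Implementation without commitment in moral hazard environments. Working paper; cited as described by Halpern and Pass (2013).

\bibitem[Spohn(2003)]{Spohn03}
Spohn, W. (2003). Dependency equilibria and the causal structure of decision and game situations. \emph{Homo Oeconomicus} 20, 195--255.

\bibitem[Tan and Werlang(1988)]{TW88}
Tan, T. and S. Werlang (1988). The Bayesian foundations of solution concepts of games. \emph{Journal of Economic Theory} 45, 370--391.

\end{thebibliography}

\end{document}
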